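# Shortest Confidence Intervals for the Maximal Correlation on Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how precisely the Hirschfeld-Gebelein-Rényi maximal correlation (HGR) can be measured from $n$ observations of a $k_1\times k_2$ table. Mary, Calauzènes and El Karoui proposed HGR as a fairness criterion. Without a spectral gap, their guarantee is a conservative interval whose length is of order $\sqrt{k_1k_2/n}$. We find the optimal length, including its constant: it is $(k_1k_2)^{1/4}/\sqrt n$. The result holds for large alphabets of comparable sizes, with marginals bounded below and bounded conditional $\chi^2$-divergences. It needs no assumption on rank or multiplicities, and it allows most cells to be empty. An explicit interval exceeding this length by an arbitrarily small factor has uniform coverage tending to one. Any interval shorter by a fixed factor has worst-case coverage at most $1/2+o(1)$. We deduce sharp sample sizes for auditing demographic parity and equalized odds.

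## 1. Introduction

Many fairness requirements ask that a prediction be nearly independent of a sensitive attribute. Mary et al. (2019) measure the departure from independence by HGR, which lies in $[0,1]$ and vanishes exactly under independence (Rényi, 1959). To compare HGR with a tolerance, an auditor needs a confidence interval.

On the applied side, the tables of interest are large. A score, an age or an income has to be recorded on a fine grid if thresholding is not to hide the dependence. Moreover, a nearly fair predictor has all its nontrivial singular values close to zero, so no spectral gap can be assumed.

On the statistical side, this is the case that Lemma 2.3 of Mary et al. covers least well. For a fixed table, that lemma gives asymptotic normality of the plug-in estimate when the relevant singular value is simple. Otherwise it bounds the error by a Frobenius norm. Operator norm arguments give better rates (Hsu et al., 2019; Wolfer & Kontorovich, 2019), and in Gaussian noise the optimal rate is known up to constants (Thépaut & Verzelen, 2021). Sharp thresholds are known for low-rank signals (Stephan & Massoulié, 2020; Bordenave et al., 2020). To our knowledge, the exact precision attainable for an arbitrary spectrum has not been determined.

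Our first contribution is an estimator that locates HGR in an interval of length essentially
$$\varepsilon=\frac{(k_1k_2)^{1/4}}{\sqrt n},$$
whatever the spectrum. It subtracts from the empirical matrix an estimate of the amount by which noise inflates its eigenvalues. The interval is shorter than that of Mary et al. by a factor of order $(k_1k_2)^{1/4}$.

Our second contribution is a strong converse. For any finite set of values between $0$ and $\varepsilon$, we build random tables with these values of HGR whose samples are arbitrarily close in total variation. Hence the length $\varepsilon$ cannot be reduced, even if one asks for only 51% coverage.

Section 2 states the result and describes the estimator. Section 3 applies it to fairness and reviews related work. The main proofs are in the appendices.

## 2. Confidence Intervals for HGR

### 2.1. The HGR Coefficient and Witsenhausen's Matrix

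Let $U$ and $V$ take $k_1$ and $k_2$ values, with joint law $\pi$ and marginals $\pi_U,\pi_V$. We observe $n$ independent copies of $(U,V)$. The coefficient $\rho=\mathrm{HGR}(U,V)$ is the largest Pearson correlation between $f(U)$ and $g(V)$ over nonconstant $f,g$.

**Theorem 2.1** (Witsenhausen, 1975). *The matrix $Q(u,v)=\pi(u,v)/\sqrt{\pi_U(u)\pi_V(v)}$ has largest singular value $1$, with singular vectors $\sqrt{\pi_U}$ and $\sqrt{\pi_V}$. Its second singular value is $\rho$.*

If $\widehat Q$ is the empirical version of $Q$, the conservative bound of Mary et al. reads
$$|\sigma_2(\widehat Q)-\rho|\le\|\widehat Q-Q\|_F. \tag{1}$$
For a table close to uniform, each entry of $\widehat Q-Q$ has variance about $1/n$. The right side of (1) is then of order $\sqrt{k_1k_2/n}$.

### 2.2. Regular Tables

Write $k=k_1+k_2$ and $\kappa=\sqrt{k_1k_2}$, so that $\varepsilon=\sqrt{\kappa/n}$. Fix $K\ge2$.

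**Definition 2.2** (Regular table). *The class $\mathcal P_K$ consists of the tables whose marginal probabilities are all at least $1/(Kk)$ and which satisfy, for all $u$ and $v$,*
$$\chi^2(\pi_{V|U=u},\pi_V)\le K-1,\qquad \chi^2(\pi_{U|V=v},\pi_U)\le K-1 .$$

The $\chi^2$ conditions hold whenever $\pi\le K\,\pi_U\otimes\pi_V$. For a suitable $K$, the class therefore contains all square-grid discretizations of a bounded density on $[0,1]^2$ with marginals bounded below. The marginals are unknown. All limits are taken in the regime
$$k\to\infty,\qquad k\le K\min(k_1,k_2),\qquad \frac{n}{k\log^4k}\to\infty. \tag{2}$$

**Note on rank.** Regularity does not force low rank. Let $k_1=k_2=q$ be an odd prime and let $\pi(u,v)=q^{-2}\big(1+a\left(\frac{u-v}{q}\right)\big)$, with the Legendre symbol and $0<a\le1$. This table is in $\mathcal P_2$, and $\rho=a/\sqrt q$ has multiplicity $q-1$.

### 2.3. The Statistical Limit for HGR

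**Theorem 2.3.** *Assume (2) and fix $\eta\in(0,1)$. There is an estimator $\widehat H$, tuned using only $\eta$ and $K$, for which (a) and (b) hold.*

*(a) Uniformly over $\pi\in\mathcal P_K$,*
$$\mathbb P\big(\rho-\eta\varepsilon\le\widehat H\le\rho+(1+\eta)\varepsilon\big)\to1 .$$

*(b) Along any sequence of tables in $\mathcal P_K$ with $\sqrt k\,\max(\rho,\varepsilon)\to\infty$,*
$$\mathbb P\big(|\widehat H-\max(\rho,\varepsilon)|\le\eta\varepsilon\big)\to1 .$$
*In particular, this holds uniformly over $\mathcal P_K$ when $n=o(k^2)$.*

*(c) Conversely, let $\theta_1,\dots,\theta_J\in(0,1)$. There are priors $\Pi_1,\dots,\Pi_J$ on $\mathcal P_K$ such that $\rho=(\theta_j+o(1))\varepsilon$ uniformly on the support of $\Pi_j$, and such that the mixtures $\bar P_j=\int\pi^{\otimes n}\,\Pi_j(d\pi)$ satisfy*
$$\limsup\ \max_{i,j}\ \mathrm{TV}(\bar P_i,\bar P_j)\le\eta .$$

Parts (a) and (b) are proved in Appendix A, and part (c) in Appendix B. Together they determine the trade-off between length and coverage. Intervals may be randomized.

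**Corollary 2.3.1.** *Assume (2), and let $\ell>0$ be such that $1/\ell$ is not an integer. Taking the supremum over all data-dependent intervals $\mathcal I$ of length at most $\ell\varepsilon$,*
$$\sup_{\mathcal I}\ \inf_{\pi\in\mathcal P_K}\ \mathbb P(\rho\in\mathcal I)\ \longrightarrow\ \frac1{\lceil1/\ell\rceil}.$$
*The limit is $1$ for $\ell>1$ and at most $1/2$ for $\ell<1$. An interval of random length with uniform coverage $1-\alpha-o(1)$ has worst-case expected length at least $(1-\alpha-o(1))\varepsilon$.*

*Proof.* Let $J=\lceil1/\ell\rceil$, so that $(J-1)\ell<1<J\ell$. Take $\eta$ with $1+2\eta\le J\ell$. By (a), the interval
$$[\widehat H-(1+\eta)\varepsilon,\ \widehat H+\eta\varepsilon] \tag{3}$$
has coverage tending to one. Cut it into $J$ equal pieces and return one at random. This gives coverage at least $1/J-o(1)$.

For the converse, apply (c) with values $\theta_j$ more than $\ell$ apart. Let $E_j$ be the event that $\mathcal I$ contains the HGR of some table in the support of $\Pi_j$. For large $k$ these events are disjoint, so $\bar P_1(E_j)\le1/J$ for some $j$. Then $\bar P_j(E_j)\le1/J+\eta+o(1)$, and $\eta$ is arbitrary.

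For the last claim take $\theta_j=j/(J+1)$. Now $\bar P_1(E_j)\ge1-\alpha-\eta-o(1)$ for every $j$. If $c$ of the events occur, the length is at least $(c-1-o(1))\varepsilon/(J+1)$. Take expectations under $\bar P_1$, then let $J\to\infty$ and $\eta\to0$. □

**Note on point estimation.** The midpoint of (3) has error at most $(1/2+\eta)\varepsilon$ with probability tending to one. Every estimator has, on some table, error above $(1/2-\eta)\varepsilon$ with probability at least $1/2-o(1)$. Within the regime (2), the sample size needed for precision $\pm\Delta$ is therefore
$$(1+o(1))\,\frac{\sqrt{k_1k_2}}{4\Delta^2}$$
at every fixed confidence level in $(1/2,1)$. The constant does not depend on $K$.

### 2.4. Statistical Estimation of HGR

Vectors in $\mathbb R^k$ are indexed by the disjoint union of the two alphabets, with standard basis $(e_a)$. The estimator uses $\delta=\eta/3$ and two constants $\tau,\gamma>0$. These depend only on $\eta$ and $K$ and are fixed in Section A.5. Split the data into samples I and II, each of size $n_0=\lfloor n/\log k\rfloor$, and sample III, of size $N=n-2n_0$.

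**Normalization.** Let $\hat p\in\mathbb R^k$ list the marginal frequencies in sample I, and put $\hat x=\sqrt{\hat p/2}$. If some frequency is zero, output $\varepsilon$. Otherwise, for the observations $(U_j,V_j)$ of sample III, set
$$T_j=\frac{e_{U_j}e_{V_j}^\top+e_{V_j}e_{U_j}^\top}{\varepsilon\sqrt{\hat p_{U_j}\hat p_{V_j}}},\qquad X_j=T_j-\frac2\varepsilon\hat x\hat x^\top,\qquad X=\frac1N\sum_{j=1}^NX_j .$$
Given sample I, the matrix $A=\mathbb EX$ has largest eigenvalue close to $\rho/\varepsilon$.

**Correction.** Let $\varphi(s)=1/\max(|s|,1+\delta)$. Choose a continuous, compactly supported $g$ with
$$\sup_{s\in\mathbb R}\Big|\varphi(s)-\int g(t)e^{its}\,dt\Big|\le\gamma. \tag{4}$$
This is possible because such Fourier transforms are dense in $C_0(\mathbb R)$. Form the ordered product
$$W(t)=\Big(I-\frac{itX_1}N\Big)\cdots\Big(I-\frac{itX_N}N\Big).$$
For $r\in\mathbb R$, let $\hat m_a(r)$ be $\operatorname{Re}\int g(t)e^{itr}W(t)_{aa}\,dt$, clipped to $[0,1]$.

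Let $\hat\pi$ be the empirical table of sample II. Define $\widehat S_{uv}=\widehat S_{vu}=\hat\pi(u,v)/(N\varepsilon^2\hat p_u\hat p_v)$, with zero diagonal blocks. The correction is the diagonal matrix
$$\widehat D_r=\operatorname{Diag}\big(\widehat S\,\hat m(r)\big)\succeq0 .$$

**Output.** Call a grid point $r\in\delta\mathbb N$ *flagged* if $\lambda_{\max}(X-\widehat D_r)>r+\tau$. Only points below $\lambda_{\max}(X)$ can be flagged. Set
$$\widehat H=\varepsilon\cdot\max\big(\{1\}\cup\{r:\ r\text{ is flagged}\}\big).$$

The product $W(t)$ is nearly unbiased for $e^{-itA}$, whatever the rank of $A$. Hence $\hat m(r)$ estimates the diagonal of $\varphi(rI-A)$. For large $r$ this matrix is the resolvent of $A$, and $\widehat D_r$ compensates for the upward push of the noise. The truncation in $\varphi$ prevents the correction from concealing an eigenvalue of $A$ above $r$.

## 3. Certifying Fairness

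Let $\hat Y$ be a prediction with $k_1$ levels, $Z$ a sensitive attribute with $k_2$ levels, and $Y$ a label with a fixed finite number of values. The equalized odds criterion of Mary et al. is
$$\mathrm{HGR}|_\infty=\max_y\mathrm{HGR}(\hat Y,Z\mid Y=y).$$
Demographic parity corresponds to a constant label. We condition on the labels, write $n_y$ for the size of class $y$, and put $\varepsilon_*=\sqrt{\kappa/\min_yn_y}$.

**Corollary 3.1.** *Suppose that each conditional table lies in $\mathcal P_K$ and that each $n_y$ satisfies (2). Then Corollary 2.3.1 holds for $\mathrm{HGR}|_\infty$, with $\varepsilon_*$ in place of $\varepsilon$. For fixed $0<a<b$, consider testing $\mathrm{HGR}|_\infty\le a\varepsilon_*$ against $\mathrm{HGR}|_\infty\ge b\varepsilon_*$.*

- *If $b<1$, the two worst-case error probabilities of any test sum to at least $1-o(1)$.*
- *If $b>1+a$, both errors can be made to vanish. When all $n_y=o(k^2)$, the condition $b>1$ suffices.*

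*Proof.* The maximum of the classwise estimators satisfies part (a) of Theorem 2.3 for $\mathrm{HGR}|_\infty$ and $\varepsilon_*$. It also satisfies (b) when all $n_y=o(k^2)$. For (c), put the priors on the smallest class and give the other classes the uniform table. The proof of Corollary 2.3.1 then applies unchanged. The tests are obtained by thresholding the estimator. Impossibility follows from (c) with $\theta_1<a$ and $b<\theta_2<1$. □

Thus, below $\sqrt{k_1k_2}/\Delta^2$ observations in the smallest class, an audit at tolerance $\Delta$ is asymptotically no better than guessing in the worst case.

### 3.1. State of the Art

A first line of work concerns rates. On fixed alphabets, Huang & Xu (2019) study the sample complexity of learning the maximal correlation functions. For the related problem of estimating the second eigenvalue of a Markov chain, Hsu et al. (2019) and Wolfer & Kontorovich (2019) give confidence intervals and minimax bounds. For uniform stationary laws, these match in the alphabet size and the precision up to logarithms. The closest result to ours is due to Thépaut & Verzelen (2021). They prove that the operator norm of an arbitrary $p\times q$ matrix in unit Gaussian noise has minimax risk of order $(pq)^{1/4}$, for all aspect ratios. Their constants do not match, and their noise is homogeneous and known. In a table, the noise variances depend on the unknown signal.

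A second line concerns low-rank signals, where $\varepsilon$ is the Kesten-Stigum threshold. Non-backtracking methods recover the singular values above such thresholds (Stephan & Massoulié, 2020; Bordenave et al., 2020; Stephan & Zhu, 2023). Part (b) of our theorem is a result of this kind, whereas part (a) allows any number of singular values near $\rho$. Diagonal corrections appear in the Bethe Hessian (Saade et al., 2014) and in the anisotropic spiked model of Bandeira et al. (2024), who analyze theirs with Lehner's formula. We use their concentration theory. Our correction depends on the resolvent of the unknown signal, so it has to be estimated. Using ordered products for unbiased spectral estimation follows an idea of Kong & Valiant (2017).

A third line concerns lower bounds. Below the threshold, a spiked model is contiguous to pure noise, but it can still be detected better than by chance (El Alaoui et al., 2018; Banerjee & Ma, 2018). Comparison with independence therefore does not give the sharp constant at a fixed confidence level. We compare dependent tables with each other. Lemmas B.1 to B.3 adapt to tables the cycle method of Janson (1995), in the signed bipartite form of Banerjee & Ma (2018). We then match spectral moments, in the tradition of Lepski et al. (1999).

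## 4. Conclusion

On large regular tables, the shortest uniformly valid confidence interval for HGR has asymptotic length $(k_1k_2)^{1/4}/\sqrt n$. This replaces the conservative bound (1) by an optimal one, with no condition on the spectrum. Our statements are asymptotic, and we have not optimized the tuning constants. We leave open the cases of very unequal alphabets and of sample sizes between $k$ and $k\log^4k$.

## A. Analysis of the Estimator

We argue along an arbitrary sequence of tables in $\mathcal P_K$, which gives uniformity. Constants $C$ depend only on $K$. We write $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product and $\operatorname{diag}M$ for the vector of diagonal entries. By (2), $N\varepsilon^2\sim\kappa\asymp k$ and $\varepsilon\log^2k\to0$.

Let $p\in\mathbb R^k$ list the true marginals, and set
$$x=\sqrt{p/2},\qquad \mathbf Q=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.$$
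The two largest eigenvalues of $\mathbf Q$ are $1$, with unit eigenvector $x$, and $\rho$. The $\chi^2$ conditions say exactly that
$$(\mathbf Q^2)_{aa}\le Kp_a\quad\text{for all }a. \tag{5}$$

### A.1. Unknown Marginals

Put $\Xi=\operatorname{Diag}(\hat p_a/p_a-1)$ and $E=(I+\Xi)^{-1/2}$. Then $\varepsilon A=E\mathbf QE-2\hat x\hat x^\top$. Write $\lambda=\lambda_{\max}(A)$.

**Lemma A.1.** *We have $\|\Xi\|^2=o_P(\varepsilon)$ and $\lambda=\rho/\varepsilon+o_P(1)$.*

*Proof.* Chernoff's inequality and a union bound give
$$\|\Xi\|^2=O_P(k\log k/n_0)=O_P(\varepsilon^2\log^2k)=o_P(\varepsilon).$$
In particular, all frequencies are positive with probability tending to one.

Let $B$ be the positive part of $\mathbf Q-xx^\top$, so that $\|B\|=\rho$. Since $B\preceq|\mathbf Q|$, (5) gives $B_{aa}\le\sqrt{Kp_a}$. The matrix $\Gamma=B^{1/2}\Xi B^{1/2}$ is the centered average of $n_0$ independent copies of
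$$\sum_{a\in\{U,V\}}p_a^{-1}B^{1/2}e_ae_a^\top B^{1/2}.$$
This matrix is positive semidefinite, has mean $B$ and has norm at most $2K\sqrt k$. Its second moment therefore has norm at most $2K\sqrt k$. The matrix Bernstein inequality (Tropp, 2012) yields $\|\Gamma\|=O_P\big((\sqrt k\log k/n_0)^{1/2}\big)=o_P(\varepsilon)$.

For the upper bound on $\lambda$, use $\mathbf Q\preceq xx^\top+B$. Every unit vector $z$ satisfies $(z^\top Ex)^2\le2(z^\top\hat x)^2+2\|Ex-\hat x\|_2^2$, and $\|Ex-\hat x\|_2=O(\|\Xi\|)$. Also $E^2=I-\Xi+O(\|\Xi\|^2)$. Hence
$$\varepsilon\lambda\le\|B^{1/2}E^2B^{1/2}\|+O(\|\Xi\|^2)\le\rho+\|\Gamma\|+O(\|\Xi\|^2).$$

For the lower bound, take a unit vector $y\perp x$ with $\mathbf Qy=\rho y$. Then $By=\rho y$, so $\rho\,y^\top\Xi y=y^\top\Gamma y$. The Rayleigh quotient at $E^{-1}y$ gives
$$\varepsilon\lambda\ge\frac{\rho-2(x^\top\Xi y)^2}{1+y^\top\Xi y}\ge\rho-\|\Gamma\|-O(\|\Xi\|^2).\qquad\square$$

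From now on we condition on sample I. Outside an event of vanishing probability, $\|\Xi\|$ and $|\lambda-\rho/\varepsilon|$ are bounded by a deterministic sequence tending to zero, and we assume this. By (5), $\|\mathbf Q\|_F^2\le2K$, so
$$\|A\|_F\le C/\varepsilon. \tag{6}$$

### A.2. The Noise

Let $S=\mathbb E\widehat S$. For Hermitian $M$ and $B$, define
$$\mathcal S(M)=\mathbb E\,(X-A)M(X-A),\qquad\mathcal D(M)=\operatorname{Diag}(S\operatorname{diag}M),$$
$$\Lambda(B)=\inf_{M\succ0}\lambda_{\max}\big(B+M^{-1}+\mathcal S(M)\big).$$
The map $\mathcal S$ preserves the semidefinite order.

We use one result from random matrix theory. It combines the two-sided bound of Bandeira et al. (2024, Corollary 2.3), the universality theorem of Brailovskaya & van Handel (2024) and the formula of Lehner (1999). The last two are restated by Bandeira et al. as Theorem 2.4 and equation (1.6).

**Theorem A.2.** *Let $Z=Z_0+\sum_jZ_j$ be a $k\times k$ self-adjoint matrix. Suppose $Z_0$ is deterministic and the other summands are independent, centered and of norm at most $b$. Put*
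$$\mathcal S_Z(M)=\mathbb E(Z-Z_0)M(Z-Z_0),\quad\sigma^2=\|\mathcal S_Z(I)\|,\quad\omega^2=\sup_{\|G\|_F=1}\mathbb E|\operatorname{tr}G(Z-Z_0)|^2 .$$
*With probability at least $1-2/k$, $\lambda_{\max}(Z)$ differs from $\inf_{M\succ0}\lambda_{\max}(Z_0+M^{-1}+\mathcal S_Z(M))$ by at most a universal constant times*
$$(\omega\sigma)^{1/2}\log^{3/4}k+\omega\log^{1/2}k+(b\sigma^2\log^2k)^{1/3}+b\log k .$$

**Lemma A.3.** *For all vectors $h$ and Hermitian $M$,*
$$\|Sh\|_\infty\le C\|h\|_2/\sqrt k,\qquad\|S\|\le1+K^2\rho+o(1), \tag{7}$$
$$\|\mathcal S(M)-\mathcal D(M)\|\le C\|M\|/\sqrt k. \tag{8}$$
*The parameters of $X$ satisfy $\sigma^2\le C$ and $\omega^2\le C/\sqrt k$. For every deterministic sequence of real diagonal matrices $D$,*
$$\lambda_{\max}(X-D)=\Lambda(A-D)+o_P(1). \tag{9}$$

*Proof.* Let $L_{uv}=\pi(u,v)/(p_up_v)$. Uniformly in $(u,v)$, we have $S_{uv}=(1+o(1))L_{uv}/\kappa$. By regularity,
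$$\sum_vL_{uv}^2\le Kk\sum_vp_vL_{uv}^2\le K^2k,$$
and likewise for columns. So each row of $S$ has Euclidean norm at most $C/\sqrt k$, which is the first bound in (7).

The matrix $L-\mathbf 1\mathbf 1^\top$ is obtained from $Q-\sqrt{\pi_U}\sqrt{\pi_V}^\top$ by multiplying on each side by a diagonal matrix of norm at most $\sqrt{Kk}$. Thus $\|L\|\le\kappa+Kk\rho\le\kappa(1+K^2\rho)$. The norm of a nonnegative matrix is monotone in its entries, so the second bound follows.

Direct expansion gives
$$\mathcal S(M)=\mathcal D(M)+S\circ M^\top-N^{-1}(\mathbb ET_1)M(\mathbb ET_1).$$
By Cauchy-Schwarz, the absolute row sums of the Hermitian matrix $S\circ M^\top$ are at most $C\|M\|/\sqrt k$. The last term has norm at most $C\|M\|/(N\varepsilon^2)$. This proves (8). Together with (7), it gives $\sigma^2\le C$.

For $\|G\|_F=1$,
$$\mathbb E|\operatorname{tr}G(X-A)|^2\le\sum_{u,v}S_{uv}|G_{uv}+G_{vu}|^2\le2\max_{u,v}S_{uv}\le C/\sqrt k.$$
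Finally, $\|X_j-A\|/N\le Ck/(N\varepsilon)\le C\varepsilon$. Since $\varepsilon\log^2k\to0$, Theorem A.2 gives (9). □

### A.3. Estimating the Correction

Let $M_r=\varphi(rI-A)$. By the definition of $\varphi$,
$$0\prec M_r\preceq(1+\delta)^{-1}I,\qquad M_r^{-1}\succeq rI-A. \tag{10}$$

**Lemma A.4.** *There is $C_0=C_0(K)$ such that, for every deterministic sequence $r$,*
$$\|\widehat D_r-\mathcal D(M_r)\|\le C_0\gamma+o_P(1).$$

*Proof.* All bounds below are uniform over $t$ in the support of $g$. Put $Z_j=I-itX_j/N$ and $\bar Z=I-itA/N$. By (6), $\|A\|^2/N\le C/k$. Diagonalizing $A$ shows that $\mathbb EW(t)=\bar Z^N$ is within $o(1)$ of $e^{-itA}$ in operator norm.

Next,
$$\mathbb EZ_jZ_j^*=I+\frac{t^2}N\big(\mathcal S(I)+A^2/N\big)\preceq(1+Ct^2/N)I.$$
Hence $\mathbb E\|e_a^\top Z_1\cdots Z_{j-1}\|_2^2$ and $\|\bar Z^{N-j}\|^2$ are at most $e^{Ct^2}$. In the telescoping sum
$$W(t)-\bar Z^N=\sum_{j=1}^NZ_1\cdots Z_{j-1}(Z_j-\bar Z)\bar Z^{N-j},$$
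the terms are martingale differences. For fixed complex vectors $\alpha,\beta$,
$$\mathbb E|\alpha^\top(Z_j-\bar Z)\beta|^2\le t^2\omega^2\|\alpha\|_2^2\|\beta\|_2^2/N .$$
It follows that $\operatorname{Var}W(t)_{aa}\le t^2\omega^2e^{Ct^2}=o(1)$, uniformly in $a$.

Integrate against $g(t)e^{itr}$ and use (4). Taking real parts and clipping cannot increase the error, because $(M_r)_{aa}\in[0,1]$. We obtain
$$k^{-1/2}\|\hat m(r)-\operatorname{diag}M_r\|_2\le\gamma+o_P(1).$$
By (7), $\|S\hat m(r)-S\operatorname{diag}M_r\|_\infty\le C_0\gamma+o_P(1)$.

Finally, condition also on sample III. Each coordinate of $\widehat S\hat m(r)$ is an average of $n_0$ independent variables in $[0,Ck]$. Their mean is the corresponding coordinate of $S\hat m(r)$, which is at most $C$. Bernstein's inequality and a union bound give $\|(\widehat S-S)\hat m(r)\|_\infty=O_P(\sqrt{k\log k/n_0})=o_P(1)$. □

### A.4. The Correction Cannot Conceal an Eigenvalue

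**Lemma A.5.** *There is $C_1=C_1(K)$ such that, for fixed $\tau>0$ and all large $k$, the following holds. If $r\ge\lambda-2\delta$ and $\Lambda(A-\mathcal D(M_r))<r+2\tau$, then $\lambda\le r+C_1\tau/\delta$.*

*Proof.* Write $M=M_r$. By hypothesis there is $G_0\succ0$ with
$$G_0^{-1}+\mathcal S(G_0)\preceq(r+2\tau)I-A+\mathcal D(M).$$
Put $G=(G_0^{-1}+\tau I)^{-1}$. Then $G\preceq G_0$ and $\|G\|\le1/\tau$. By (8) and monotonicity, $\mathcal D(G)\preceq\mathcal S(G_0)+\tau I$ for large $k$. Therefore
$$G^{-1}\preceq rI-A+\mathcal D(M-G)+4\tau I.$$
Let $h$ be the coordinatewise positive part of $4\tau\mathbf 1+S\operatorname{diag}(M-G)$, and let $H=\operatorname{Diag}(h)$. By (10),
$$0\prec G^{-1}\preceq rI-A+H\preceq M^{-1}+H. \tag{11}$$
In particular $\lambda\le r+\|h\|_\infty$, so it remains to bound $h$.

Inverting (11) gives $G\succeq(M^{-1}+H)^{-1}\succeq M-MHM$. The diagonal of $MHM$ is $(M\circ M)h$, and $S$ has nonnegative entries. So, coordinatewise,
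$$0\le h\le4\tau\mathbf 1+S(M\circ M)h. \tag{12}$$

*Case 1: $\rho\le\delta/(2K^2)$.* By (7), $\|S\|\le1+\delta$ for large $k$. The symmetric nonnegative matrix $M\circ M$ has row sums $(M^2)_{aa}\le(1+\delta)^{-2}$, so its norm obeys the same bound. Now (12) gives
$$\|h\|_2\le4\tau\sqrt k+\|h\|_2/(1+\delta),$$
and hence $\|h\|_2\le8\tau\sqrt k/\delta$. Substituting this in (12) and using the first bound in (7) yields $\|h\|_\infty\le C\tau/\delta$.

*Case 2: $\rho>\delta/(2K^2)$.* For large $k$ we have $r\ge\delta/(4K^2\varepsilon)$. By (6), only a bounded number of eigenvalues of $A$ exceed $r/2$. The remaining eigenvalues of $A$ correspond to eigenvalues of $M$ that are at most $2/r=o(1)$. So $\|M^2\|_F=o(\sqrt k)$. By (7),
$$\|S(M\circ M)h\|_\infty\le\|h\|_\infty\|S\operatorname{diag}(M^2)\|_\infty=o(1)\,\|h\|_\infty .$$
Thus (12) gives $\|h\|_\infty\le8\tau$ for large $k$. □

### A.5. Proof of Theorem 2.3 (a) and (b)

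Fix $\tau=\delta^2/(2C_1)$ and $\gamma=\tau/(2C_0)$. By (9) and Lemma A.4, every deterministic sequence $r$ satisfies
$$\big|\lambda_{\max}(X-\widehat D_r)-\Lambda(A-\mathcal D(M_r))\big|\le\tau/2+o_P(1). \tag{13}$$
Taking $M=I$ in the definition of $\Lambda$, (9) also gives $\lambda_{\max}(X)\le\lambda+C$ with probability tending to one. In that case no larger grid point is flagged. The interval $[\lambda-2\delta,\lambda+C]$ contains a bounded number of grid points, so (13) holds for all of them at once. The statements below about flagged points hold with probability tending to one. Put $\lambda_+=\max(\lambda,1)$.

**Lower bound.** If $\lambda>1+2\delta$, let $r$ be the grid point in $(\lambda-2\delta,\lambda-\delta]$. Since $C_1\tau/\delta=\delta/2$, Lemma A.5 forces $\Lambda(A-\mathcal D(M_r))\ge r+2\tau$. By (13), $r$ is flagged. As $\widehat H\ge\varepsilon$ always, in all cases
$$\widehat H/\varepsilon\ge\lambda_+-2\delta .$$

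**Upper bound for (a).** If $r\ge\lambda+1+\delta$, then $M_r^{-1}=rI-A$. Choosing $M_r$ in the infimum and using (8),
$$\Lambda(A-\mathcal D(M_r))\le r+\|\mathcal S(M_r)-\mathcal D(M_r)\|=r+o(1).$$
By (13), $r$ is not flagged. Since $\lambda\ge-o(1)$, we get $\widehat H/\varepsilon\le\lambda+1+\delta$. Recalling that $\lambda=\rho/\varepsilon+o(1)$ and $\eta=3\delta$ proves (a).

**Upper bound for (b).** Let $r\ge\lambda_++2\delta$ and $G=(rI-A)^{-1}$, so that $\|G\|\le1/(2\delta)$. The matrices $G$ and $M_r$ agree on the eigenspaces of $A$ with eigenvalue at most $r-1-\delta$. Moreover $r-1-\delta\ge\lambda_+-1+\delta\ge\delta\lambda_+$. By (6),
$$\operatorname{rank}(G-M_r)\le\frac{\|A\|_F^2}{\delta^2\lambda_+^2}=O\big(\max(\rho,\varepsilon)^{-2}\big)=o(k).$$
So $\|G-M_r\|_F=o(\sqrt k)$, and (7) gives $\|\mathcal D(G)-\mathcal D(M_r)\|=o(1)$. Choosing $G$ in the infimum gives $\Lambda(A-\mathcal D(M_r))\le r+o(1)$, so $r$ is not flagged. Thus $|\widehat H/\varepsilon-\lambda_+|\le2\delta$, which proves (b). □

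## B. Indistinguishable Tables

### B.1. The Priors

Put $n'=n+n^{2/3}$, $w=\sqrt{\kappa/n'}\sim\varepsilon$ and $\nu=n'/\kappa^2$. Note that $w^2\nu=1/\kappa$.

Fix a finite list $\sigma=(\sigma_1,\dots,\sigma_R)$ of numbers in $(0,1)$, and let $\Sigma=\operatorname{Diag}(\sigma)$. Implied constants may now depend on this list. Draw uniform sign matrices $F\in\{\pm1\}^{k_1\times R}$ and $G\in\{\pm1\}^{k_2\times R}$. Let $\Omega$ be the event that the Gram matrices of the columns of $(\mathbf 1,F)/\sqrt{k_1}$ and of $(\mathbf 1,G)/\sqrt{k_2}$ are within $k^{-1/3}$ of the identity in operator norm. Chebyshev's inequality gives $\mathbb P(\Omega)\to1$. The prior $\Pi_\sigma$ is the law, conditional on $\Omega$, of the table
$$\pi(u,v)\propto1+t_{uv},\qquad t=w\,F\Sigma G^\top .$$

Since $|t_{uv}|\le Rw\to0$, these tables lie in $\mathcal P_K$ for large $k$. Their Witsenhausen matrices equal $\kappa^{-1}(\mathbf 1\mathbf 1^\top+wF\Sigma G^\top)$ multiplied on each side by a diagonal matrix $I+o(1)$. On $\Omega$, the nonzero singular values are therefore $1,w\sigma_1,\dots,w\sigma_R$, each up to a factor $1+o(1)$. Hence, uniformly on the support,
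$$\rho=\big(\max_i\sigma_i+o(1)\big)\varepsilon. \tag{14}$$

We first consider independent counts $N_e\sim\text{Poisson}(\nu(1+t_e))$, indexed by the cells $e=(u,v)$. Let $P_\sigma$ be their law averaged over the prior. Let $P_0$ be their law when $t=0$, and put $\mathcal L_\sigma=dP_\sigma/dP_0$.

Let $\mathcal H$ be the Hilbert space of real sequences with norm $\|s\|_{\mathcal H}^2=\sum_{m\ge1}s_m^2/(2m)$. Define $s(\sigma)\in\mathcal H$ by $s_m(\sigma)=\sum_i\sigma_i^{2m}$.

### B.2. Total Variation and Spectral Moments

**Lemma B.1.** *We have $\mathbb E_0\mathcal L_\sigma^2\to\exp\|s(\sigma)\|_{\mathcal H}^2$.*

*Proof.* Let $(F',G')$ be an independent copy of the unconditioned pair $(F,G)$. Put $\alpha=F^\top F'/\sqrt{k_1}$ and $\beta=G^\top G'/\sqrt{k_2}$. The Poisson likelihood gives
$$\mathbb E_0\mathcal L_\sigma^2=\mathbb P(\Omega)^{-2}\,\mathbb E\big[1_\Omega1_{\Omega'}e^{Z}\big],\qquad Z=\nu\sum_et_et'_e=\sum_{i,j}\sigma_i\sigma_j\alpha_{ij}\beta_{ij}.$$
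By the central limit theorem, the entries of $\alpha$ and $\beta$ converge jointly to independent standard Gaussians. For the limit,
$$\mathbb Ee^Z=\prod_{i,j}(1-\sigma_i^2\sigma_j^2)^{-1/2}=\exp\|s(\sigma)\|_{\mathcal H}^2 .$$

It remains to check uniform integrability. Let $c=1+k^{-1/3}$. Given $(F,G)\in\Omega$, the matrices $\alpha$ and $\beta$ are independent. By Hoeffding's lemma, $\mathbb Ee^{\langle B,\alpha\rangle}\le e^{c\|B\|_F^2/2}$ for every $B$, and likewise for $\beta$. Let $\theta=\max_i\sigma_i$ and choose $q>1$ with $q\theta^2<1$. Conditionally on $(F,G)$, for large $k$,
$$\mathbb Ee^{qZ}\le\mathbb E\exp\big(cq^2\theta^4\|\beta\|_F^2/2\big)\le(1-c^2q^2\theta^4)^{-R^2/2}.$$
The last step writes $e^{a\|\beta\|_F^2/2}$ as the expectation of $e^{\sqrt a\langle\Gamma,\beta\rangle}$ over a standard Gaussian matrix $\Gamma$. The right side stays bounded, so $1_\Omega e^Z$ is uniformly integrable. □

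View the cells as the edges of the complete bipartite graph. Put
$$z_e=w(N_e-\nu),\qquad y_e=\frac{w^2}2\big((N_e-\nu)^2-N_e\big)=\frac12\Big(z_e^2-wz_e-\frac1\kappa\Big).$$
Let $\mathcal C_1=\sum_ey_e$. For $m\ge2$, let $\mathcal C_m$ be the sum of $\prod_{e\in c}z_e$ over the simple cycles $c$ of length $2m$.

**Lemma B.2.** *Under $P_\sigma$, any fixed number of the $\mathcal C_m$ converge jointly to independent Gaussians with means $s_m(\sigma)/(2m)$ and variances $1/(2m)$. Under $P_0$ the same holds with zero means.*

*Proof.* Condition on $(F,G)\in\Omega$. All estimates below are uniform in this pair and also apply when $t=0$. It suffices to prove convergence of the joint cumulants.

*One edge.* Let $a=F\Sigma G^\top/\kappa$. Then $\mathbb Ez_e=a_e=O(1/k)$. For $j\ge2$, the $j$th cumulant of $z_e$ is $w^{j-2}(1+t_e)/\kappa$. Hence
$$\mathbb Ez_e^2=(1+o(1))/\kappa,\qquad\mathbb Ez_e^j=o(1/k)\quad(j\ge3).$$
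Expanding $y_e$ as a polynomial in $z_e$ shows that $\mathbb E[y_e^iz_e^j]=o(1/k)$ for $i,j\ge1$. With $\mu=\nu(1+t_e)$, Poisson moment formulas give
$$\mathbb Ey_e=\frac{a_e^2}2,\qquad\operatorname{Var}y_e=w^4\Big(\frac{\mu^2}2+\mu(\mu-\nu)^2\Big)=\frac{1+o(1)}{2\kappa^2}.$$
For $i\ge3$ we have $\mathbb E|y_e|^i=O\big(w^{2i}(\nu^2+\nu^i)\big)=o(k^{-2})$. When $\nu\le1$, this follows from the identity $(N_e-\nu)^2-N_e=N_e(N_e-1)-2\nu N_e+\nu^2$. When $\nu>1$, it follows from $(\mu-\nu)^2=O(\nu)$ and the bounds $\mathbb E|N_e-\mu|^{2i}+\mathbb EN_e^i=O(\nu^i)$.

*Means.* We have $\mathbb E\mathcal C_1=\|a\|_F^2/2\to s_1(\sigma)/2$. For $m\ge2$, each simple cycle appears $2m$ times in $\operatorname{tr}(aa^\top)^m$, and walks with a repeated vertex contribute $O(1/k)$. On $\Omega$, the nonzero singular values of $a$ tend to the $\sigma_i$. So $\mathbb E\mathcal C_m\to s_m(\sigma)/(2m)$.

*Higher cumulants.* By independence of the cells, $\mathcal C_1$ has variance tending to $1/2$ and higher cumulants tending to zero.

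Any other joint cumulant of order at least two expands as a sum over families of cycles and single edges, each family containing a cycle. A term vanishes unless its family is connected through shared edges. In a connected family, each single edge lies on one of the cycles. The union is then a connected graph of minimum degree at least two. If it has $v_0$ vertices and $e_0$ edges, then $v_0\le e_0$, with equality only if all the cycles coincide.

Each term is a finite linear combination of products of moments, and these factor over the edges. By the one-edge bounds, each distinct edge contributes $O(1/k)$. It contributes $o(1/k)$ if it carries a factor $y_e$, is used three or more times, or is split between two or more moments.

There are finitely many shapes of families, each with $O(k^{v_0})$ realizations. Shapes with $v_0<e_0$ thus contribute $O(1/k)$. Among the others, only two copies of one cycle give a nonvanishing contribution. There are $(1+o(1))\kappa^{2m}/(2m)$ cycles of length $2m$, and the product along each has variance $(1+o(1))\kappa^{-2m}$. This gives the limit $1/(2m)$. □

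**Lemma B.3.** *For any two lists, $\limsup\mathrm{TV}(P_\sigma,P_{\sigma'})\le\|s(\sigma)-s(\sigma')\|_{\mathcal H}$.*

*Proof.* Fix $m_0$ and a finite partition of $\mathbb R^{m_0}$ into boxes with nonempty interiors. Let $\mathcal G$ be the sigma-field recording which box contains $(\mathcal C_1,\dots,\mathcal C_{m_0})$. Then
$$\mathbb E_0\big(\mathcal L_\sigma-\mathbb E_0[\mathcal L_\sigma\mid\mathcal G]\big)^2=\mathbb E_0\mathcal L_\sigma^2-\sum_{\text{boxes }b}\frac{P_\sigma(b)^2}{P_0(b)}. \tag{15}$$
By Lemma B.2, the sum converges to the corresponding sum for the Gaussian limits. As the partition is refined, the Gaussian sum tends to the second moment of the Gaussian likelihood ratio, which is $\exp\sum_{m\le m_0}s_m(\sigma)^2/(2m)$.

Fix $\zeta>0$. By Lemma B.1, we can choose $m_0$ and the partition so that (15) is eventually below $\zeta^2$ for both lists. Then $\mathrm{TV}(P_\sigma,P_{\sigma'})$ exceeds the distance between the restrictions to $\mathcal G$ by at most $\zeta$. The limit of the latter distance is at most the total variation between the two Gaussian limits. This is at most their Mahalanobis distance, which is bounded by $\|s(\sigma)-s(\sigma')\|_{\mathcal H}$. Let $\zeta\to0$. □

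### B.3. Matching the Moments

**Lemma B.4.** *Given $\theta_1,\dots,\theta_J\in(0,1)$ and $\eta>0$, there are finite lists $\sigma^{(j)}$ with largest entry $\theta_j$ such that $\|s(\sigma^{(i)})-s(\sigma^{(j)})\|_{\mathcal H}\le\eta$ for all $i,j$.*

*Proof.* The curve $c(x)=(x^m)_{m\ge1}$ is differentiable in $\mathcal H$ on $(0,1)$. Let $\mathcal A$ be the closed additive group generated by the points $c(x)$ with $0<x<\min_j\theta_j^2$. For such $x$ and any real $a$, the vectors $l\,(c(x+a/l)-c(x))$ lie in $\mathcal A$ for large integers $l$, and they converge to $a\,c'(x)$. So $\mathcal A$ contains the closed linear span of the $c'(x)$.

If $h\in\mathcal H$ is orthogonal to this span, the power series $\sum_mh_mx^{m-1}$ vanishes on an interval. Hence $h=0$, and $\mathcal A=\mathcal H$.

For each $j$, there are therefore finite lists $\alpha^{(j)}$ and $\beta^{(j)}$, with entries below $\min_i\theta_i$, such that
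$$\|c(\theta_j^2)+s(\beta^{(j)})-s(\alpha^{(j)})\|_{\mathcal H}\le\eta/2.$$
Let $\sigma^{(j)}$ be the concatenation of $\theta_j$, $\beta^{(j)}$ and all $\alpha^{(i)}$ with $i\ne j$. Every $s(\sigma^{(j)})$ is then within $\eta/2$ of $\sum_is(\alpha^{(i)})$. □

### B.4. Proof of Theorem 2.3 (c)

Take the lists of Lemma B.4, which do not depend on $k$ or $n$, and set $\Pi_j=\Pi_{\sigma^{(j)}}$. By (14), HGR has the required values. By Lemma B.3, the Poisson mixtures are pairwise within $\eta+o(1)$ in total variation.

On $\Omega$ we have $|\nu\sum_et_e|\le n'Rwk^{-2/3}=o(\sqrt n)$. The total count is thus Poisson with mean $n+n^{2/3}+o(\sqrt n)$, and it is at least $n$ with probability tending to one. List the observations in random order and keep the first $n$, returning an arbitrary sample if there are fewer. This operation does not depend on the table, and its output is within $o(1)$ of $\pi^{\otimes n}$ in total variation. It cannot increase total variation, so $\mathrm{TV}(\bar P_i,\bar P_j)\le\eta+o(1)$. □
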